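# THE COST OF A SINGULAR LIMITING DESIGN IN SEQUENTIAL ESTIMATION OF A ROOT

Claude

*Autonomous unpublished manuscript*

A root of an equation in the mean responses, such as a calibration point or an effective dose, is to be estimated sequentially in a smooth normal regression model. Suppose that the locally optimal design is singular and satisfies a nondegeneracy condition. The number of observations lost by the best procedure, in integrated mean squared error, is found up to constant factors for every finite set of sample sizes at which an estimate is required. It is of order $\log n$ if only the size $n$ matters, and of order $n^{1/3}$ if all sizes up to $n$ matter. If instead the optimal designs identify all the parameters, one procedure loses $O(\log n)$ at every size. Three examples are given.

*AMS subject classifications.* Primary 62K05, 62L05; secondary 62L20.

*Key words and phrases.* Sequential design, singular design, L-optimal design, second order efficiency, calibration, effective dose.

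## 1. Introduction

Tsay (1977) proved that the iterative procedure of Fedorov (1972) approaches the optimal value of a linear criterion even when the limiting design is singular. Atwood (1980) treated more general criteria. In Tsay's example the mass off the singular support decreases doubly exponentially, and no harm results, because the criterion is known. In a nonlinear problem the criterion depends on the unknown parameters, and the design sequence has to be built from the observations, as in Ford and Silvey (1980). A singular limit is then a statistical difficulty, since the experiment gradually ceases to measure some of the parameters. Pázman and Pronzato (2006) showed that least squares can behave irregularly along such sequences. The optimality theorem of Li and Zhao (2024) for greedy sequential rules requires a criterion which is infinite at singular information matrices.

Singular optimal designs occur naturally in the estimation of a root. For the problem of Robbins and Monro (1951), first order efficient procedures were given by Lai and Robbins (1979) and Polyak and Juditsky (1992), among others. Beyond the first order, Dette, Bornkamp and Bretz (2013) expanded the information matrix of a two-stage design. Li, Mou, Wainwright and Jordan (2022) obtained a remainder $O(n^{-3/2})$ for the risk of a stochastic approximation method, in a different setting. We know of no earlier determination of the best possible remainder for the problem below.

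We will show that the cost of a singular limit depends on when the experiment may be stopped. Under the conditions stated next, the best remainder in the mean squared error is of order $n^{-2}\log n$ if the sample size is known in advance. One design sequence can achieve $O(n^{-5/3})$ at every size, and no sequence can improve on this order at a positive proportion of the sizes. Both statements come from one formula, valid for an arbitrary set of sample sizes.

Let $X$ be a compact metric space and $\Theta\subset R^k$ a compact convex set with interior points. We observe
$$y_t=\eta(x_t,\theta)+\varepsilon_t,\qquad t=1,2,\dots,$$
where the $\varepsilon_t$ are independent standard normal variables. The function $\eta$ and its gradient $f=\nabla_\theta\eta$ are continuous on $X\times\Theta$, and $f$ is Lipschitz in $x$, uniformly in $\theta$. Primes denote transposes.

For each $a$ in a compact interval $J$, let $\mu_a$ be a signed measure on $X$ of total variation one, with at most $k$ support points, depending measurably on $a$. For a given function $b$ put
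$$e(a,\theta)=\int\eta(x,\theta)\,\mu_a(dx)-b(a).\tag{1.1}$$
We assume that $e$ is of class $C^3$ on $J\times\Theta$, that $0<\beta_0\le\partial e/\partial a\le\beta_1$, and that $e(\cdot,\theta)$ has a root $\psi=\psi(\theta)$ in the interior of $J$. This root is to be estimated. The slope $\partial e/\partial a$ at the root is denoted by $\beta=\beta(\theta)$. Calibration corresponds to $\mu_a=\delta_a$, and the dose with a given effect over placebo to $\mu_a=(\delta_a-\delta_0)/2$. Two further conditions are assumed throughout.

**(A)** There are points $z_1,\dots,z_r$ and $\kappa>0$ such that $\sum_i\{\eta(z_i,\vartheta)-\eta(z_i,\theta)\}^2\ge\kappa|\vartheta-\theta|^2$ for all $\vartheta,\theta\in\Theta$.

**(B)** There is a $C^1$ vector function $v(\theta)$ such that $q(x,\theta)=v(\theta)'f(x,\theta)$ satisfies $|q|\le1$ and $\int q(x,\theta)\,\mu_{\psi(\theta)}(dx)=1$.

Since $\nabla\psi=-\beta^{-1}\int f\,d\mu_\psi$, condition (B) is the condition of Elfving (1952) for the design $|\mu_\psi|$ to be locally L-optimal, with $L(D)=\nabla\psi'D\nabla\psi$. The optimal value is $L^*(\theta)=\beta^{-2}$.

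Let $d(x,\theta)$ be the distance from $x$ to the support of $\mu_{\psi(\theta)}$. We will contrast the following two cases.

**(S)** For some $\kappa>0$, $1-q(x,\theta)^2\ge\kappa\,d(x,\theta)^2$ on $X\times\Theta$. Moreover, there is a $C^1$ vector field $p(\theta)$ such that $p'\nabla\beta=1$, and $p(\theta)'f(x,\theta)=0$ on the support of $\mu_{\psi(\theta)}$.

**(N)** For some $\kappa>0$, $\int\{\eta(x,\vartheta)-\eta(x,\theta)\}^2|\mu_a|(dx)\ge\kappa|\vartheta-\theta|^2$ for all $a\in J$ and $\vartheta,\theta\in\Theta$.

The first part of (S) is a nondegeneracy condition. The second says that the optimal design is singular, and that the slope is not estimable under it. Under (N) the optimal designs identify all the parameters.

A *procedure* chooses each $x_t$ from the earlier observations, possibly with randomization, and gives an estimate $\hat\psi_n$ based on the first $n$ observations. As in Woodroofe (1989), risks are integrated over $\theta$. Fix a $C^1$ probability density $\pi$ on $R^k$, vanishing outside $\Theta$, with $\int|\nabla\pi|^2/\pi<\infty$. Let $\bar L=\int L^*\pi\,d\theta$, and define $\Lambda_n$ by
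$$\int E_\theta(\hat\psi_n-\psi)^2\,\pi(\theta)\,d\theta=\frac{\bar L}{n}\Big(1+\frac{\Lambda_n}{n}\Big).\tag{1.2}$$
We call $\Lambda_n$ the *loss*. When it is small compared with $n$, it is the number of observations lost relative to the local optimum. The letters $c$ and $C$ denote positive constants depending only on the model and on $\pi$.

The order of the least possible loss is determined in Section 2. Section 3 verifies the conditions for polynomial, logistic and Emax regression.

## 2. Results

Let $\mathcal N=\{n_1<\dots<n_K\}$ be a set of sample sizes, with $n_0=0$ and $N=n_K$. Define
$$H(\lambda)=\sum_{i=1}^K\log\Big(1+\frac{n_i-n_{i-1}}{\lambda^2}\Big),\qquad \lambda(\mathcal N)=\min\{\lambda\ge1:H(\lambda)\le\lambda\}.\tag{2.1}$$

**THEOREM.** *Assume the conditions of Section 1, including* (A) *and* (B).

(i) *For every finite set $\mathcal N$ there is a procedure with $\max_{n\in\mathcal N}\Lambda_n\le C\lambda(\mathcal N)$. There is also a single procedure with $\Lambda_n\le Cn^{1/3}$ for all $n$.*

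(ii) *If* (S) *holds, then for every finite set $\mathcal N$ and every procedure,*
$$\max\{1,\ \max_{n\in\mathcal N}\Lambda_n\}\ge c\,\lambda(\mathcal N).$$

(iii) *If* (N) *holds, there is a single procedure with $\Lambda_n\le C\log(n+1)$ for all $n$.*

*The procedures in* (i) *and* (iii) *do not depend on $\pi$.*

The proof rests on four lemmas. The first is the van Trees inequality, in the form given by Gill and Levit (1995), with its remainder retained. Write $q_t=q(x_t,\theta)$, and let $E$ denote expectation when $\theta$ has density $\pi$. Put
$$Q_n=E\sum_{t\le n}(1-q_t^2),\qquad R_n=E\Big\{n(\hat\psi_n-\psi)+\beta^{-1}\sum_{t\le n}q_t\varepsilon_t\Big\}^2 .$$

**LEMMA 1.** *For every procedure, $c(Q_n+R_n)-C\le\Lambda_n\le C(Q_n+R_n+1)$.*

**PROOF.** We may suppose that the risk is finite. The design rule does not involve $\theta$, so the likelihood is proportional to $\phi(\theta)=\exp\{-\frac12\sum_{t\le n}(y_t-\eta(x_t,\theta))^2\}$. Let $V=v/\beta$ and $\chi=\operatorname{div}(\pi V)/\pi$, so that $E\chi^2<\infty$. Define
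$$Z=\frac{\operatorname{div}(\pi\phi V)}{\pi\phi}=\beta^{-1}\sum_{t\le n}q_t\varepsilon_t+\chi(\theta).$$
Integration by parts in $\theta$ and (B) give $E(\hat\psi_n-\psi)Z=E\,V'\nabla\psi=-\bar L$. Given $\theta$, the sum in $Z$ is a martingale. Hence $EZ^2=E(L^*\sum q_t^2)+E\chi^2$. On expanding $E\{n(\hat\psi_n-\psi)+Z\}^2$ we obtain
$$\bar L\Lambda_n=E\Big\{L^*\sum_{t\le n}(1-q_t^2)\Big\}+E\{n(\hat\psi_n-\psi)+Z\}^2-E\chi^2 .$$
The lemma follows, since $L^*$ is bounded above and away from zero.

We next construct the procedures. Let $\Pi$ be the projection of the real line onto $J$, and extend $e$ by
$$h(w,\theta)=e(\Pi w,\theta)+\beta_0(w-\Pi w).$$
The difference quotients of $h(\cdot,\theta)$ lie in $[\beta_0,\beta_1]$. The root stays a fixed distance from the ends of $J$. Therefore, for all real $w$,
$$|w-\Pi w|+|h(w,\theta)-\beta(w-\psi)|\le C(w-\psi)^2.\tag{2.2}$$

A *run at $w$* is a string of observations on the support of $\mu_{\Pi w}$. Its $t$th observation is taken at a support point $x$ for which $t|\mu_{\Pi w}|\{x\}$ most exceeds the number of observations already taken at $x$ in the run. After each step these deficits exceed $-1$ and add to zero, so they are at most $k$ in absolute value. Let $s_i=\pm1$ be the sign of $\mu_{\Pi w}$ at $x_i$. For the first $t$ observations of the run and any bounded function $g$,
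$$\Big|\sum_i s_ig(x_i)-t\int g\,d\mu_{\Pi w}\Big|\le k^2\sup|g|.\tag{2.3}$$
The *score* of these observations is
$$\sum_i\{s_iy_i-b(\Pi w)\}+t\beta_0(w-\Pi w).$$

Put $\rho=1-\beta_0/\beta_1$, and fix $\epsilon>0$ with $\rho(1+\epsilon)<1$. Let $\ell_1=1,\ell_2,\dots$ be positive integers such that
$$\ell_i\le C_0(1+\epsilon)^{|i-j|}\ell_j\qquad\text{for all } i,j,\tag{2.4}$$
where $C_0$ depends only on the model. Start from any $w_1\in J$ and $S_0=0$. The $j$th *block* of the experiment has three parts:

1. one observation at each of $z_1,\dots,z_r$;
2. a run of length $\ell_j$ at $w_j$, with score $Y_j$;
3. a run of length $\ell_j$ at $w_j^*=w_j-S_{j-1}/(\beta_1\ell_j)$, with score $Y_j^*$.

Then we set
$$w_{j+1}=w_j-Y_j/(\beta_1\ell_j),\qquad S_j=S_{j-1}+Y_j+Y_j^*.\tag{2.5}$$
The first run is a Robbins–Monro step. The second drives the accumulated score back toward zero.

Suppose that the $n$th observation lies in block $j\ge2$. Let $\mathcal M$ be the set of indices $t\le n$ belonging to runs, and let $m$ be its size. Given a preliminary estimate $\tilde\theta\in\Theta$ based on the first $n$ observations, define $\hat\psi_n$ as the unique solution of
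$$h(\hat\psi_n,\tilde\theta)=m^{-1}\sum_{t\in\mathcal M}s_t\{\eta(x_t,\tilde\theta)-y_t\}.\tag{2.6}$$
In the first block let $\hat\psi_n=w_1$.

We write $O_*(\gamma)$ for a random quantity whose $L^u(P_\theta)$ norm is at most $C_u\gamma$ for each finite $u$. The constants are uniform in $\theta$, in $n$ and in the sequence satisfying (2.4).

**LEMMA 2.** *Suppose that the $n$th observation lies in block $j\ge2$, and that $\tilde\theta-\theta=O_*(\gamma)$ with $\gamma\le Cj^{-1/2}$. Then $\Lambda_n\le C(j+\gamma^2\ell_j)$.*

**PROOF.** By (2.3), the first $t$ observations of a run at $w$ have score $t\,h(w,\theta)+O_*(t^{1/2})$. Hence
$$|w_{i+1}-\psi|\le\rho|w_i-\psi|+O_*(\ell_i^{-1/2}).$$
Iterating and using (2.4), we get $w_i-\psi=O_*(\ell_i^{-1/2})$. Next, for some $\beta^*\in[\beta_0,\beta_1]$,
$$\ell_ih(w_i^*,\theta)=\beta^*\{\ell_i(w_i-\psi)-S_{i-1}/\beta_1\}.$$
Thus $|S_i|\le\rho|S_{i-1}|+O_*(\ell_i^{1/2})$. By (2.4) again,
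$$S_i=O_*(\ell_i^{1/2}),\qquad w_i^*-\psi=O_*(\ell_i^{-1/2}).$$

For $t\in\mathcal M$ let $a_t=\Pi w$, where the run containing $t$ is at $w$. The quantity $\ell_i(w-\psi)^2$ is $O_*(1)$ for each run, and there are at most $2j$ runs. Using (2.2) for the terms $w-\Pi w$ in the scores, we find
$$\sum_{\mathcal M}(a_t-\psi)^2=O_*(j),\qquad Y:=\sum_{\mathcal M}\{s_ty_t-b(a_t)\}=O_*(\ell_j^{1/2}+j).\tag{2.7}$$
Note also that $n-m\le rj$, $m\ge cn$, $j\le n$ and $\ell_j\le Cn$.

The function $a\mapsto1-\int q\,d\mu_a=1-v'\nabla_\theta e(a,\theta)$ is nonnegative, is of class $C^2$, and vanishes at $\psi$. It is therefore at most $C(a-\psi)^2$. By (2.3) and (2.7), $\sum_{\mathcal M}(1-s_tq_t)=O_*(j)$. Both $1-q_t^2$ and $(s_t-q_t)^2$ are at most $2(1-s_tq_t)$. Consequently
$$Q_n\le Cj,\qquad E\Big(\sum_{t\le n}q_t\varepsilon_t-\sum_{\mathcal M}s_t\varepsilon_t\Big)^2\le Cj.\tag{2.8}$$

Let $\bar a$ be the mean of the $a_t$, and for $\vartheta\in\Theta$ put
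$$G(\vartheta)=\sum_{\mathcal M}\{s_t\eta(x_t,\vartheta)-b(a_t)\}.$$
Apply (2.3) to $\eta$ and to $f$, and expand about $\bar a$. The linear terms cancel, and $\sum(a_t-\bar a)^2\le\sum(a_t-\psi)^2$. Hence
$$\sup_\vartheta\big\{|G(\vartheta)-m\,e(\bar a,\vartheta)|+|\nabla G(\vartheta)-m\nabla_\theta e(\bar a,\vartheta)|\big\}=O_*(j).\tag{2.9}$$
Equation (2.6) says that $m\,h(\hat\psi_n,\tilde\theta)=G(\tilde\theta)-Y$. By (2.7) and (2.9) it follows that
$$m|\hat\psi_n-\bar a|=O_*(\ell_j^{1/2}+j).$$

Now consider $W(\vartheta)=m\,h(\hat\psi_n,\vartheta)-G(\vartheta)$. By (2.9) and the last bound, $\sup_\vartheta|\nabla W|=O_*(\ell_j^{1/2}+j)$. Since $W(\tilde\theta)=-Y$ and $Y=G(\theta)+\sum_{\mathcal M}s_t\varepsilon_t$, Hölder's inequality gives
$$m\,h(\hat\psi_n,\theta)+\sum_{\mathcal M}s_t\varepsilon_t=W(\theta)-W(\tilde\theta)=O_*(\gamma\ell_j^{1/2}+j^{1/2}).\tag{2.10}$$
The right side and the sum on the left are both $O_*(n^{1/2})$. Thus $\hat\psi_n-\psi=O_*(n^{-1/2})$, and (2.2) gives
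$$m\,h(\hat\psi_n,\theta)=n\beta(\hat\psi_n-\psi)+O_*(1+jn^{-1/2})=n\beta(\hat\psi_n-\psi)+O_*(j^{1/2}).$$
Together with (2.8) and (2.10), this shows that $R_n\le C(j+\gamma^2\ell_j)$. Lemma 1 completes the proof.

The next lemma bounds the effort needed to bring a random walk near zero at prescribed times. It uses the known relation between the energy of a drift and relative entropy; compare Föllmer (1985).

**LEMMA 3.** *Let $(\mathcal F_t)$ be a filtration. Let $\zeta_t$ be $\mathcal F_t$-measurable, standard normal and independent of $\mathcal F_{t-1}$, and let $u_t$ be bounded and $\mathcal F_{t-1}$-measurable. Put $U_n=\sum_{t\le n}(\zeta_t+u_t)$. If $D>0$ and $P(|U_n|\le D)\ge\frac34$ for each $n\in\mathcal N$, then*
$$H(D)\le C\Big(1+E_P\sum_{t\le N}u_t^2\Big).$$

**PROOF.** Let $n$ and $n+\Delta$ belong to $\mathcal N\cup\{0\}$, with $\Delta>0$. In this paragraph sums are over $n<t\le n+\Delta$. Define $\tilde P$ by
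$$d\tilde P/dP=\exp\Big\{-\sum(u_t\zeta_t+\tfrac12u_t^2)\Big\}.$$
Under $\tilde P$ the variables $\zeta_t+u_t$ in this range are independent and standard normal. The event $A=\{|U_{n+\Delta}-U_n|\le2D\}$ therefore has $\tilde P(A)\le2D\Delta^{-1/2}$, while $P(A)\ge\frac12$. The relative entropy of $P$ with respect to $\tilde P$ equals $\frac12E_P\sum u_t^2$, and it is at least $P(A)\log\{1/\tilde P(A)\}-\log2$. Hence
$$E_P\sum u_t^2\ge\tfrac12\log\frac{\Delta}{64D^2}.\tag{2.11}$$
If $\Delta\ge BD^2$, where $B=2^{13}$, the right side is at least $\frac14\log(1+\Delta/D^2)$.

Collect consecutive gaps $n_i-n_{i-1}$ into groups, closing a group as soon as its total length $\Delta$ reaches $BD^2$. In a closed group, the gaps before the last contribute at most $B$ to $H(D)$. The whole group thus contributes at most
$$B+\log(1+\Delta/D^2)\le(B+1)\log(1+\Delta/D^2).$$
By (2.11), this is at most $4(B+1)$ times the sum of $E_Pu_t^2$ over the group. An unclosed last group contributes at most $B$. Adding these bounds proves the lemma.

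We now show that under (S) an efficient procedure must steer such a walk. The reason is that its estimate has to be efficient for two values of the slope which the data cannot tell apart. Put
$$I_N=1+E\sum_{t\le N}d(x_t,\theta)^2 .$$

**LEMMA 4.** *Assume* (S). *Let $\Lambda\ge1$, and suppose that a procedure has $\Lambda_n\le\Lambda$ for all $n\in\mathcal N$. Then*
$$I_N\le C\Lambda,\qquad H\big(C(\Lambda I_N)^{1/2}\big)\le CI_N.\tag{2.12}$$

**PROOF.** By Lemma 1,
$$Q_n+R_n\le C\Lambda,\qquad n\in\mathcal N.\tag{2.13}$$
The first inequality in (2.12) follows from this and (S).

Let $\theta_s$ be the flow of the vector field $p$, starting from $\theta$. Since $p'f$ vanishes on the support of $\mu_\psi$, we have $p'\nabla\psi=0$. The flow therefore leaves $\psi$ and $d(x,\cdot)$ unchanged. Also $|p'f(x,\theta)|\le Cd(x,\theta)$, because $f$ is Lipschitz in $x$. Integrating along the flow, we get
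$$\psi(\theta_s)=\psi(\theta),\qquad\beta(\theta_s)=\beta(\theta)+s,\qquad|\eta(x,\theta_s)-\eta(x,\theta)|\le Cs\,d(x,\theta).\tag{2.14}$$

Fix a closed ball on which $\pi>0$, and from now on let $\theta$ be uniform on this ball. There is $s_0>0$ such that, for $0\le s\le s_0$, the variable $\theta_s$ has a density at most $C\pi$, and $|q(x,\theta_s)-q(x,\theta)|<\frac12$ for all $x$.

Let $P$ be the joint law of $\theta$ and the experiment up to time $N$ when the observations are generated with parameter $\theta$. Let $P^s$ be the joint law when they are generated with parameter $\theta_s$. The relative entropy of $P$ with respect to $P^s$ is
$$\tfrac12E_P\sum_{t\le N}\{\eta(x_t,\theta_s)-\eta(x_t,\theta)\}^2\le Cs^2I_N .$$
Take $s=c_0I_N^{-1/2}$, where $c_0\le s_0$ is a sufficiently small constant. By Pinsker's inequality, $P$ and $P^s$ then differ by at most $\frac1{20}$ on every event.

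Let $\sigma_t=1$ if $q(x_t,\theta)\ge0$, and $\sigma_t=-1$ otherwise. For $\vartheta=\theta$ or $\theta_s$, define
$$F_n(\vartheta)=n(\hat\psi_n-\psi)+\beta(\vartheta)^{-1}\sum_{t\le n}\sigma_t\{y_t-\eta(x_t,\vartheta)\}.$$
If $|q(x_t,\vartheta)|\ge\frac12$, then $q(x_t,\vartheta)$ has the sign $\sigma_t$. It follows that in all cases
$$\{\sigma_t-q(x_t,\vartheta)\}^2\le3\{1-q(x_t,\vartheta)^2\}.$$
Thus, when $\vartheta$ generates the data, replacing $\sigma_t$ by $q(x_t,\vartheta)$ changes $F_n(\vartheta)$ by a martingale whose second moment is at most $CQ_n$. After this replacement the second moment of $F_n(\vartheta)$ is at most $CR_n$. Here we have used the bound $C\pi$ on the densities of $\theta$ and $\theta_s$. By (2.13),
$$E_PF_n(\theta)^2\le C\Lambda,\qquad E_{P^s}F_n(\theta_s)^2\le C\Lambda,\qquad n\in\mathcal N .$$
Apply Chebyshev's inequality to each of these with exceptional probability $\frac1{10}$, and transfer the second event from $P^s$ to $P$. This yields
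$$P\{|F_n(\theta)-F_n(\theta_s)|\le C\Lambda^{1/2}\}\ge\tfrac34,\qquad n\in\mathcal N.\tag{2.15}$$

The estimate cancels from the difference in (2.15). Under $P$, by (2.14),
$$F_n(\theta)-F_n(\theta_s)=\frac{s}{\beta(\beta+s)}\sum_{t\le n}(\zeta_t+u_t),$$
where
$$\zeta_t=\sigma_t\varepsilon_t,\qquad u_t=\sigma_t\,\beta\,\{\eta(x_t,\theta_s)-\eta(x_t,\theta)\}/s .$$
Let $\mathcal F_t$ be generated by $\theta$, the randomization, and $\varepsilon_1,\dots,\varepsilon_t$. By (2.15), the hypotheses of Lemma 3 hold with $D=C(\Lambda I_N)^{1/2}$. Finally $|u_t|\le Cd(x_t,\theta)$ by (2.14), so $E_P\sum_{t\le N}u_t^2\le CI_N$. This proves the second inequality in (2.12).

**PROOF OF THEOREM.** We begin with (ii). Let $\Lambda$ be the left side of the assertion, which we may suppose finite. Since $H$ is decreasing, (2.12) gives $H(C\Lambda)\le C\Lambda$ for a sufficiently large $C$. Hence $\lambda(\mathcal N)\le C\Lambda$.

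For (i) and (iii) we need a preliminary estimate. Suppose that $m_i$ observations are taken at $x_i$, for a bounded number of points, and that the points and the $m_i$ are determined beforehand. Let $\bar\varepsilon_i$ be the mean error at $x_i$. The least squares estimate $\tilde\theta$ over $\Theta$ fits these observations at least as well as $\theta$. By the triangle inequality,
$$\sum_im_i\{\eta(x_i,\tilde\theta)-\eta(x_i,\theta)\}^2\le4\sum_im_i\bar\varepsilon_i^{\,2}=O_*(1).\tag{2.16}$$

Apply this to the first parts of blocks $1,\dots,j-1$. By (A), $\tilde\theta-\theta=O_*(j^{-1/2})$. Lemma 2 gives
$$\Lambda_n\le C(j+\ell_j/j)\qquad\text{for $n$ in block } j.\tag{2.17}$$
This bound is trivial for $j=1$. The choice $\ell_j=j^2$ satisfies (2.4) and has $j\le Cn^{1/3}$. It proves the second assertion of (i).

For the first assertion put $\lambda=\lambda(\mathcal N)$ and
$$\varphi(t)=\min\{(t-\lambda)_+,\ \lambda^2+\operatorname{dist}(t,\mathcal N)\},\qquad t\ge0 .$$
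This function has Lipschitz constant one. Fix $0<\alpha\le\frac14$ with $(1-2\alpha)^{-1}\le1+\epsilon$. Let $T_j$ be the number of observations in the first $j$ blocks, and choose
$$\ell_j=1+\lfloor\alpha\varphi(T_{j-1})\rfloor .$$
Since $T_j-T_{j-1}=2\ell_j+r$, we have
$$|\ell_{j+1}-\ell_j|\le2\alpha(\ell_j+A_0),\qquad A_0=(1+\alpha r)/(2\alpha).$$
Successive values of $\ell_j+A_0$ thus differ by a factor of at most $1+\epsilon$, and (2.4) holds with $C_0=1+A_0$.

For $T_{j-1}\le t\le T_j$ we have $|\varphi(t)-\varphi(T_{j-1})|\le\frac12\varphi(T_{j-1})+r+2$. Hence
$$c\,\ell_j\le1+\varphi(t)\le C\ell_j.\tag{2.18}$$
So each block contributes at least $c$ to the integral of $1/(1+\varphi)$. The number of blocks needed to reach $N$ is therefore at most
$$1+C\int_0^N\frac{dt}{1+\varphi(t)}\le1+C\{\lambda+\log(1+N)+2H(\lambda)\}\le C\lambda .$$
The last step uses $\log(1+N/\lambda^2)\le H(\lambda)\le\lambda$.

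Let $n\in\mathcal N$ lie in block $j$. We have just seen that $j\le C\lambda$, and (2.18) gives $\ell_j\le C\lambda^2$. Blocks with $T_{i-1}\le\lambda$ have $\ell_i=1$ and length $r+2$. Hence either $\ell_j=1$ or $j\ge\lambda/(r+2)$. In both cases (2.17) gives $\Lambda_n\le C\lambda$. This proves (i).

For (iii) take $\ell_j=\lceil(1+\epsilon)^{j-1}\rceil$, so that $j\le C\log(n+1)$. Let $\tilde\theta$ be the least squares estimate from the first run of block $j-1$. By (2.3) and (N), the left side of (2.16) is at least $(\kappa\ell_{j-1}-C)|\tilde\theta-\theta|^2$. As $\Theta$ is bounded, $\tilde\theta-\theta=O_*(\ell_j^{-1/2})$ for all $j\ge2$. Lemma 2 now gives $\Lambda_n\le Cj$, and the proof is complete.

**REMARK.** The theorem determines the order of the loss, but not its leading constant. The upper bounds concern the integrated risk (1.2) and are not asserted pointwise in $\theta$. The lower bound holds even for procedures which use $\pi$ and $\mathcal N$. Only roots of (1.1) are covered; for these the optimal design depends on $\theta$ through $\psi$ alone.

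The corollary below evaluates (2.1) for equally spaced analyses. It also shows how fast a good design sequence approaches its singular limit. The sign $\asymp$ means equality up to constant factors.

**COROLLARY.** *Assume the conditions of the theorem and* (S), *and let $N$ be sufficiently large.*

(a) *Suppose that $K$ divides $N$ and $\mathcal N=\{N/K,2N/K,\dots,N\}$. The infimum over procedures satisfies*
$$\inf\ \max_{n\in\mathcal N}\Lambda_n\asymp\begin{cases}K\log(2+N/K^3),&K\le N^{1/3},\\ N^{1/3},&K\ge N^{1/3}.\end{cases}$$

(b) *For every procedure and every $\Lambda\ge1$,*
$$\#\{n\le N:\Lambda_n\le\Lambda\}\le C\Lambda\,\min(\Lambda,I_N)^2 .$$
*In particular, a procedure has loss at most $\Lambda$ at no more than $C\Lambda^3$ sample sizes altogether.*

(c) *If a procedure has $\Lambda_n\le O(n^{1/3})$, then $I_N\asymp N^{1/3}$. If it has $I_N=O(\log N)$, then its loss is at least of order $N/\log^2N$ for at least half of the sizes $n\le N$. Here the constants depend also on those in the hypotheses.*

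**PROOF.** In (a) put $\lambda=K\tau$ and $x=N/K^3$. The equation $H(\lambda)=\lambda$ becomes $\tau=\log(1+x/\tau^2)$. Its root is of order $\log(2+x)$ for $x\ge1$, and of order $x^{1/3}$ for $x\le1$. Now apply the theorem.

In (b) take for $\mathcal N$ the set being counted. Suppose that it is nonempty, with $K$ elements, and let $I$ be the value of $I_n$ at its largest element. By Lemma 4, $I\le\min(I_N,C\Lambda)$. Every gap is at least one, so $H(D)\ge K/(2D^2)$ for $D\ge1$. The second inequality in (2.12) gives $K\le C\Lambda I^2$.

For the first assertion of (c), Lemma 4 gives $I_N=O(N^{1/3})$, and (b) gives $N=O(N^{1/3}I_N^2)$. For the second, apply (b) with $\Lambda$ a small multiple of $N/\log^2N$.

## 3. Examples

In each example $X=[0,1]$ and $J\subset(0,1)$. The set $\Theta$ is any compact convex body in the stated parameter range on which the slope and the root satisfy the conditions following (1.1). Condition (A) holds because the mean responses at $k$ distinct points form an injective function of $\theta$ with nonsingular Jacobian.

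To check (S), note that if $p'f$ vanishes on the support of $\mu_\psi$, then $p'\nabla\psi=0$. In that case
$$p'\nabla\beta=\frac{\partial}{\partial a}\int p(\theta)'f(x,\theta)\,\mu_a(dx)\Big|_{a=\psi}.\tag{3.1}$$

*Polynomial calibration.* Consider first the straight line $\eta=\theta_0+\theta_1x$ of Tsay's example, and let $\psi$ be the point at which the mean response has a given value. We may take $\mu_a=(1-a)\delta_0+a\delta_1$ and $q\equiv1$. Then (B) and (N) hold, and one procedure loses $O(\log n)$ observations at every $n$.

Now let $\eta$ be a general polynomial of fixed degree at least two. Take $\mu_a=\delta_a$, and define $v$ and $p$ by
$$q(x,\theta)=1-(x-\psi)^2,\qquad p'f(x,\theta)=x-\psi .$$
Then $1-q^2\ge(x-\psi)^2$, and (3.1) gives $p'\nabla\beta=1$. Thus (B) and (S) hold. The loss for one known sample size is still of order $\log n$. But allowing a quadratic term raises the least possible loss of a design sequence to the order $n^{1/3}$.

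*The midpoint of a logistic curve.* Let $\eta=[1+\exp\{-\theta_2(x-\theta_1)\}]^{-1}$ with $\theta_2>0$. The root of $\eta=\frac12$ is $\psi=\theta_1$, and $\beta=\theta_2/4$. Take $\mu_a=\delta_a$, $v=(-4/\theta_2,0)'$ and $p=(0,4)'$. Then $q=4\eta(1-\eta)$ and
$$1-q^2\ge(2\eta-1)^2\ge c(x-\psi)^2 .$$
Again (B) and (S) hold.

In these two singular cases $I_N-1=E\sum_{t\le N}(x_t-\psi)^2$ is the expectation of the cost studied by Lai and Robbins (1979). They showed that a cost of order $\log N$ is compatible with first order efficiency. By the corollary, any scheme whose expected cost is that small has a relative excess risk of order at least $1/\log^2N$ at half of the sample sizes up to $N$. With expected cost of order $N^{1/3}$, the relative excess can be made $O(n^{-2/3})$ at every size $n$.

*The minimum effective dose.* Consider the Emax model
$$\eta=\theta_0+\theta_1z,\qquad z=x/(\theta_2+x),\qquad\theta_1,\theta_2>0 .$$
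Let $\psi$ be the dose at which $\eta(\psi,\theta)-\eta(0,\theta)$ has a given positive value. Locally optimal designs for this problem were found by Dette, Bretz, Pepelyshev and Pinheiro (2008). Take $\mu_a=(\delta_a-\delta_0)/2$. Let $z_*$ be the value of $z$ at $x=\psi$, and suppose that $1/(\theta_2+1)<2z_*$ throughout $\Theta$.

The components of $f$ span the quadratic polynomials in $z$. We may therefore take $q=1-2(z-z_*)^2/z_*^2$. This equals $-1$ at $x=0$ and $1$ at $x=\psi$, and
$$1-q^2=4z(2z_*-z)(z-z_*)^2/z_*^4\ge c\,d(x,\theta)^2 .$$
Let $p'f$ be the multiple of $z(z-z_*)$ for which (3.1) equals one. Then (B) and (S) hold. For a large trial with $K\le N^{1/3}$ equally spaced analyses, the least possible value of the largest loss is thus of order $K\log(2+N/K^3)$ observations.
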